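# SHARP HÖLDER EXPONENTS AT ALMOST EVERY LEVEL FOR UNBOUNDED CHANCE-CONSTRAINED SETS UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The feasible set of a joint linear chance constraint with random right-hand side and $s\ge2$ linearly independent rows is studied as a function of the distribution $\mu$, in the Hausdorff distance and without truncation. If $\mu$ has a finite $p$-th moment, then at almost every probability level this set is Hölder continuous at $\mu$ in the Prokhorov metric, with exponent $1/(p(1+1/p)^s-p)$. If moreover $s\ge3$ and $\mu$ has a continuous density, the exponent improves to $1/((p+2)(1+1/p)^{s-2}-p)$. Examples show that neither exponent can be raised, at any level. The examples are Lipschitz stable on every bounded set, and those for the second exponent have infinitely differentiable distribution functions. Without moment conditions there is no common modulus of continuity. Matching rates for empirical measures follow.

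## 1. Introduction

A chance constraint is usually evaluated with an estimated or discretized distribution, and one wants to know how far this moves the feasible set. We consider

$$C_\alpha(\mu):=\{x\in\mathbb R^m\mid F_\mu(Ax)\ge\alpha\},\tag{1.1}$$

where $F_\mu$ is the distribution function of a probability measure $\mu$ on $\mathbb R^s$, the $s\times m$ matrix $A$ has rank $s$, and $\alpha\in\,]0,1[$. All spaces carry the maximum norm, and $\mathbf 1:=(1,\dots,1)$.

The sets (1.1) are unbounded. We compare them in the Hausdorff distance $D$, which equals the largest change of the optimal value over all nonnegative convex objectives with Lipschitz constant 1. Measures are compared in the Prokhorov metric $\rho$ or the Lévy metric $\lambda\le\rho$. Here $\lambda(\mu,\nu)$ is the infimum of all $\delta>0$ such that

$$F_\mu(z)\le F_\nu(z+\delta\mathbf 1)+\delta,\qquad F_\nu(z)\le F_\mu(z+\delta\mathbf 1)+\delta\qquad(z\in\mathbb R^s).$$

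Römisch and Wakolbinger [9, Theorem 4.6] proved that $D(C_\alpha(\mu),C_\alpha(\nu))=O(\rho(\mu,\nu))$ if $F_\mu$ is Lipschitzian and, for some $\gamma>0$,

$$F_\mu(z+\varepsilon\mathbf 1)\ge F_\mu(z)+\gamma\varepsilon\quad\text{for small }\varepsilon\ge0\text{ and all }z\text{ with }F_\mu(z)\text{ near }\alpha.\tag{1.2}$$

They verified (1.2) for continuous, strictly positive densities. Qualitative convergence had been studied in [10]. The later quantitative theory ([7], [8], [3], [4]) rests on metric regularity or on concavity properties of $\mu$, and works near given points or bounded solution sets. Hausdorff estimates for truncated level sets are obtained in [1] under a lower bound on $\|\nabla F_\mu\|$. In [12], instability is mitigated by modifying the approximating problem.

We ask what remains of the global estimate of [9] if its hypotheses on $F_\mu$ are dropped and a null set of levels is discarded. The answer depends on the moments of $\mu$, which in [9] play no part in the estimates for chance constraints. Let $\infty>p_1\ge\dots\ge p_s>0$ and consider the condition

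$$\int|z_i|^{p_i}\,\mu(dz)<\infty\qquad(i=1,\dots,s).\tag{1.3}$$

Two cases are treated together, distinguished by a parameter $b$:

- $b=1$: no regularity of $\mu$ is assumed;
- $b=2$: $\mu$ has a continuous density on $\mathbb R^s$.

For $s>b$ we put

$$\kappa_b:=b,\qquad\kappa_j:=1+\Big(1+\frac1{p_j}\Big)\kappa_{j-1}\quad(b<j\le s),\qquad\kappa:=\kappa_s.\tag{1.4}$$

If all $p_i$ equal $p$, then $\kappa=(p+b)(1+1/p)^{s-b}-p$. For first moments this is $2^s-1$ when $b=1$, and $3\cdot2^{s-2}-1$ when $b=2$.

Section 2 reduces the question to one about cubes on which $F_\mu$ is nearly constant. In Section 3 we show that (1.3) implies

$$D(C_\alpha(\mu),C_\alpha(\nu))=o\big(\lambda(\mu,\nu)^{1/\kappa}\big)\quad\text{for almost every }\alpha.$$

Section 4 contains the lower bound. For any nondecreasing positive function $\psi(\delta)=o(\delta^{1/\kappa})$, we construct one measure of the class for which the modulus $\psi$ fails at every level. Its distribution function is Lipschitzian and satisfies (1.2) on each bounded set. The loss of stability therefore takes place entirely at infinity, where local criteria do not detect it. For $b=2$ the distribution function is $C^\infty$ and has no critical value in $]0,1[$. Section 5 treats empirical measures.

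Several ingredients are classical. Counting cubes in order to cover near-critical values is the method of [11] and [14]. Sums of Cantor sets were used to produce critical values in [2]. Critical values at infinity are studied for semialgebraic maps in [6]. The choice of successively smaller tail probabilities in Lemma 4.1 is modelled on the greedy expansion of a number into unit fractions.

## 2. Nearly flat cubes of distribution functions

For $\emptyset\ne I\subseteq\{1,\dots,s\}$, let $F_I$ be the distribution function of the marginal of $\mu$ on $\mathbb R^I$. For a cube $Q=[z,z+h\mathbf 1]\subseteq\mathbb R^I$ of side $h>0$ we put

$$\operatorname{dev}_I(Q,\alpha):=\sup_{y\in Q}|F_I(y)-\alpha|,\qquad\Delta_I(\alpha,h):=\inf\{\operatorname{dev}_I(Q,\alpha)\mid Q\text{ has side }h\}.$$

The function $\Delta_I$ is nondecreasing in $h$. We omit the index $I=\{1,\dots,s\}$, and we fix $x_0$ with $Ax_0=\mathbf 1$.

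**2.1 Lemma:**

a) If $\lambda(\mu,\nu)<\delta<\Delta(\alpha,h)$, then $D(C_\alpha(\mu),C_\alpha(\nu))\le\|x_0\|(h+\delta)$.

b) If $F_\nu(z)\ge\alpha>F_\mu(z+h\mathbf 1)$ for some $z$, then $D(C_\alpha(\mu),C_\alpha(\nu))\ge h/\|A\|$.

**Proof:** a) By the definition of $\Delta$, the inequality $F_\mu(z)\ge\alpha-\delta$ implies $F_\mu(z+h\mathbf 1)>\alpha+\delta$. Together with the definition of $\lambda$, this shows that translation by $(h+\delta)x_0$ maps each of the two feasible sets into the other.

b) Choose $x$ with $Ax=z$, so that $x\in C_\alpha(\nu)$. If $\|x'-x\|\le h/\|A\|$, then $Ax'\le z+h\mathbf 1$, and hence $x'\notin C_\alpha(\mu)$. □

The next lemma explains the parameter $b$: at least $b$ coordinates of a nearly flat cube stay bounded.

**2.2 Lemma:** In either case $b\in\{1,2\}$, for almost every $\alpha$ there is $L\in\mathbb N$ with the following property. If $Q=[z,z+h\mathbf 1]\subseteq\mathbb R^I$ satisfies $h\le1/L$ and $\operatorname{dev}_I(Q,\alpha)\le h/L$, then

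$$z_i\ge-L\ \text{ for all }i\in I,\qquad z_i\le L\ \text{ for at least }b\text{ indices }i\in I.\tag{2.1}$$

The property persists when $L$ is increased.

**Proof:** Suppose that no $L$ works for $\alpha$. Passing to a subsequence of counterexamples, we obtain a fixed $I$ and cubes $[z^n,z^n+h_n\mathbf 1]$ with $h_n\to0$ and deviation $o(h_n)$. Since $F_I(z^n)\to\alpha>0$, all coordinates are bounded below. So it is the second part of (2.1) that eventually fails. We may thus assume that all coordinates converge in $\mathbb R\cup\{+\infty\}$ and that fewer than $b$ limits are finite.

At least one limit is finite, because $\alpha<1$. This settles the case $b=1$.

Let $b=2$, and let $f$ be the continuous density. Exactly one coordinate has a finite limit, say $z_i^n\to t$, and therefore $F_{\{i\}}(t)=\alpha$. Let $U_i$ be the projection of $\{f>0\}$ to the $i$-th axis. This open set carries the $i$-th marginal, which $F_{\{i\}}$ maps to the uniform distribution. Hence almost every $\alpha$ lies in $F_{\{i\}}(U_i)$ for all $i$. For such $\alpha$ we have $t\in U_i$, since $F_{\{i\}}$ is strictly increasing near each point of $U_i$.

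Thus $f\ge c>0$ on a ball of some radius $r$ around a point $y$ with $y_i=t$. For large $n$, the part of this ball with $i$-th coordinate in $]z_i^n,z_i^n+h_n]$ is counted in $F_I(z^n+h_n\mathbf 1)$ but not in $F_I(z^n)$. Consequently

$$F_I(z^n+h_n\mathbf 1)-F_I(z^n)\ge c(2r)^{s-1}h_n,$$

whereas the left side is $o(h_n)$. This is a contradiction. □

As a first consequence, the smooth examples of Section 4 cannot exist for $s=2$.

**2.3 Proposition:** If $s=2$ and $F_\mu\in C^2(\mathbb R^2)$, then for almost every $\alpha$ we have $D(C_\alpha(\mu),C_\alpha(\nu))=O(\lambda(\mu,\nu))$ as $\lambda(\mu,\nu)\to0$.

**Proof:** The critical values of a $C^2$ function on $\mathbb R^2$ form a null set [11]. Let $\alpha$ be a regular value for which Lemma 2.2 holds with $b=2$. If $\liminf_{h\to0}\Delta(\alpha,h)/h=0$, the corresponding squares stay bounded. They accumulate at a point where $F_\mu=\alpha$ and $\partial_1F_\mu+\partial_2F_\mu=0$. Both derivatives are nonnegative, so this point is critical, which was excluded. Hence $\Delta(\alpha,h)\ge ch$ for small $h$, and Lemma 2.1 a) applies. □

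## 3. Hölder continuity at almost every level under moment conditions

In this section we use only the following consequence of (1.3): for some $M$,

$$\mu\{y\mid y_i>t\}\le Mt^{-p_i}\qquad(t>0,\ i=1,\dots,s).\tag{3.1}$$

Put $\kappa(I):=b$ for $|I|=b$, and

$$\kappa(I):=1+\max_{i\in I}\,(1+1/p_i)\,\kappa(I\setminus\{i\})\qquad(|I|>b).\tag{3.2}$$

Then $\kappa(\{1,\dots,s\})=\kappa$. Indeed, expanding (3.2) along any order of removal gives a sum of products of $0,1,\dots,s-b$ factors $1+1/p_i$ with distinct indices, the longest product being multiplied by $b$. The order $s,s-1,\dots$ maximizes all these products at once.

**3.1 Lemma:** Let $b\in\{1,2\}$, assume (3.1), and let $|I|\ge b$. For almost every $\alpha$, the quantity

$$\liminf_{h\to0}\Delta_I(\alpha,h)\,h^{-\kappa(I)}$$

is positive if $|I|=b$, and infinite if $|I|>b$.

**Proof:** We use induction on $k:=|I|$.

Let $k=b$. For $L\in\mathbb N$, let $v_L(\beta)$ be the volume of $\{y\in[-L,L+1]^I\mid F_I(y)\le\beta\}$. These functions are bounded and monotone. So for almost every $\alpha$ and each $L$ there is $C$ with

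$$v_L(\alpha+\delta)-v_L(\alpha-\delta)\le C\delta\qquad(\delta>0).$$

Take $L$ from Lemma 2.2, and let $Q$ have side $h\le1/L$. Either $\operatorname{dev}_I(Q,\alpha)>h/L\ge h^b/L$, or $Q\subseteq[-L,L+1]^I$. In the second case $h^b\le C\delta$ for all $\delta>\operatorname{dev}_I(Q,\alpha)$. The assertion follows.

Now let $k>b$ and $a:=\kappa(I)$.

*Step 1: Reduction to counting.* For $L\in\mathbb N$, let $G=G_L$ be the set of levels $\alpha$ for which Lemma 2.2 holds with this $L$ and

$$\Delta_J(\alpha,h)\ge h^{\kappa(J)}/L\qquad(0<h\le1,\ J\subsetneq I,\ |J|\ge b).\tag{3.3}$$

By induction, almost every level lies in $G_L$ for all large $L$. Fix $L$, and consider only dyadic lengths $h=2^{-n}\le1/(8L^2)$. Call a cube $Q=[z,z+h\mathbf 1]$ with $z\in h\mathbb Z^I$ *bad* if

$$\operatorname{dev}_I(Q,\alpha)\le Lh^a\quad\text{for some }\alpha\in G.\tag{3.4}$$

Let $Z_n$ be the number of bad cubes of side $2^{-n}$. We shall prove

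$$\sum_nZ_n2^{-na}<\infty.\tag{3.5}$$

For a given cube, the levels satisfying (3.4) lie in an interval of length $2Lh^a$. By (3.5) and the Borel–Cantelli lemma, almost every $\alpha\in G$ then satisfies (3.4) for only finitely many $n$. Every cube contains a dyadic cube of at least a quarter of its side. So the lower limit in the lemma is at least $4^{-a}L$ almost everywhere on $G_L$, and letting $L\to\infty$ completes the induction.

*Step 2: Location of bad cubes.* Since $a\ge2$, every bad cube satisfies (2.1). Put $\tau_i:=\mu\{y\mid y_i>z_i\}$. Order $I$ by listing first $b$ indices with $|z_i|\le L$, and then the others by decreasing $\tau_i$. It suffices to prove (3.5) for the cubes with one fixed order. We rename the indices so that this order is $1,\dots,k$; monotonicity of the $p_i$ is not used below.

Let $I_j:=\{1,\dots,j\}$ and $a_j:=\kappa(I_j)$. By (3.2), $a_{j+1}-a_j\ge1+a_j/p_{j+1}$. Hence

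$$a\ge k+\sum_{j=b}^{k-1}\frac{a_j}{p_{j+1}},\qquad Lh^a\le\frac{h^{a_j}}{8L}\quad(b\le j<k).\tag{3.6}$$

For $y\in Q$ and $b\le j<k$ we have

$$0\le F_{I_j}(y_1,\dots,y_j)-F_I(y)\le\tau_{j+1}+\dots+\tau_k\le k\tau_{j+1}.\tag{3.7}$$

Applying (3.3) to the projection of $Q$ gives $h^{a_j}/L\le Lh^a+k\tau_{j+1}$. Therefore

$$\tau_{j+1}\ge\frac{h^{a_j}}{2kL}\qquad(b\le j<k).\tag{3.8}$$

In particular there is an integer $l\ge0$, the *class* of $Q$, with

$$2^{l-1}h^b/L\le k\tau_{b+1}<2^lh^b/L.\tag{3.9}$$

Let $Z_{n,l}$ count the bad cubes of side $h=2^{-n}$ and class $l$. Let $E_{n,l}\subseteq[-L,L+1]^b$ be the union of their projections to the first $b$ coordinates. From now on, constants $C$ do not depend on $n$ or $l$.

By (2.1) and (3.1), $-L\le z_i\le(M/\tau_i)^{1/p_i}$. So (3.8) leaves at most $Ch^{-1-a_j/p_{j+1}}$ values for $z_{j+1}$. For $j=b$, (3.9) improves this bound by the factor $2^{-l/p_{b+1}}$. There are $h^{-b}\operatorname{vol}(E_{n,l})$ projections, so (3.6) yields

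$$Z_{n,l}\,2^{-na}\le C\,2^{-l/p_{b+1}}\operatorname{vol}(E_{n,l}).$$

Thus (3.5) will follow from

$$\sum_n\operatorname{vol}(E_{n,l})\le C(l+1).\tag{3.10}$$

*Step 3: Different scales overlap little.* Fix $n$ and $l$. Let $V$ be the union of the half-spaces $\{y\mid y_i>z_i\}$, $b<i\le k$, over the cubes counted by $Z_{n,l}$. For each $i$ these half-spaces are nested, so $\mu(V)\le2^lh^b/L$ by (3.9).

Call a dyadic interval $]t,t+h]$ on an axis $i\le b$ *heavy* if

$$\mu(V\cap\{t<y_i\le t+h\})>h^b/(8L).$$

Each axis has at most $8\cdot2^l$ heavy intervals. The projected cubes with a heavy side therefore have total volume at most $C\min\{1,2^{l-n}\}$. Summed over $n$, this is at most $C(l+1)$.

Now let $P$ be the projection of a counted cube $Q$, and suppose that $P$ has no heavy side. Consider the mass counted by $F_{I_b}$ at the upper corner of $P$ but not at its lower corner. The part outside $V$ is also counted in $F_I(z+h\mathbf 1)-F_I(z)$. The part inside $V$ lies in the $b$ slabs determined by the sides of $P$. Since $b\le2$, the oscillation of $F_{I_b}$ on $P$ is at most

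$$2Lh^a+\frac{b\,h^b}{8L}\le\frac{h^b}{2L}.$$

By (3.3), however, $\operatorname{dev}_{I_b}(P,\alpha')\ge h^b/L$ for every $\alpha'\in G$. So all values of $F_{I_b}$ on $P$ have distance at least $h^b/(2L)$ from $G$. An upper bound for this distance comes from (3.4), (3.7) and (3.9). Altogether,

$$2^{-nb-1}\le L\operatorname{dist}(F_{I_b}(y),G)\le2^{l+1-nb}\qquad(y\in P).$$

The middle term does not depend on $n$. Hence a given $y\in[-L,L+1]^b$ lies in such a cube $P$ for at most $l+3$ values of $n$. This proves (3.10). □

**3.2 Theorem:** Let $b=1$, or let $b=2$ and $\mu$ have a continuous density. Let $s>b$, and assume (1.3), or merely (3.1). Then, for almost every $\alpha\in\,]0,1[$,

$$D(C_\alpha(\mu),C_\alpha(\nu))=o\big(\lambda(\mu,\nu)^{1/\kappa}\big)\qquad\text{as }\lambda(\mu,\nu)\to0,$$

where $\nu$ ranges over all probability measures on $\mathbb R^s$. The same holds with $\rho$ in place of $\lambda$.

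**Proof:** Let $\alpha$ be as in Lemma 3.1, and let $\varepsilon>0$. Then $\Delta(\alpha,\varepsilon\delta^{1/\kappa})>\delta$ for all small $\delta$. If also $\delta>\lambda(\mu,\nu)$, Lemma 2.1 a) bounds the distance by $\|x_0\|(\varepsilon\delta^{1/\kappa}+\delta)$. Let $\delta$ decrease to $\lambda(\mu,\nu)$, and use $\kappa>1$. □

## 4. On the optimality of the exponents

Let $b\in\{1,2\}$ and $s>b$. We first construct a product measure whose marginals have gaps at prescribed heights. For each $n\in\mathbb N$ let $N_n\ge2^n$ be a power of 2, and put $h_n:=2^{-n}/N_n$. Let positive mesh sizes be given with

$$d_{b,n}=N_n^{-b},\qquad d_{j,n}\le\tfrac12d_{j-1,n}\quad(b<j\le s),\qquad d_{s,n}\le h_nd_{s-1,n}.\tag{4.1}$$

We define finite sets $T_{i,n}\subseteq[0,\infty[$. If $b=1$, let $T_{1,n}:=d_{1,n}\mathbb Z\cap[0,n[$. If $b=2$, let $K$ be the compact null set of all sums $\sum_{r\ge1}e_r4^{-r}$ with $e_r\in\{0,1\}$. Let $K_n$ consist of those sums with $e_r=0$ for $r>\log_2N_n$, and put

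$$T_{1,n}:=\{0,\dots,n-1\}+\{2t\mid t\in K_n\},\qquad T_{2,n}:=K_n.$$

In both cases

$$T_{1,n}+\dots+T_{b,n}=d_{b,n}\mathbb Z\cap[0,n[\,,\qquad|T_{i,n}|\le nN_n\quad(i\le b).\tag{4.2}$$

For $j>b$, let $T_{j,n}:=d_{j,n}\mathbb Z\,\cap\,]0,2d_{j-1,n}]$. Finally put

$$q_i(v):=v+\sum_nh_n\,\big|\{t\in T_{i,n}\mid e^{-t}<v\}\big|\qquad(0<v\le1).\tag{4.3}$$

For $i\le b$ this function is bounded by $1+\sum n2^{-n}$. For $i>b$ and $v<1$, only finitely many terms are nonzero. Let $\eta_1,\dots,\eta_s$ be independent and uniform on $]0,1[$. We denote by $\mu^0$ the law of $(q_i(\eta_i))_{i\le s}$, and by $F^0$ its distribution function.

**4.1 Lemma:**

a) The marginal distribution functions of $\mu^0$ are 1-Lipschitz. If $b=2$, then $\mu^0$ has the indicator of an open set as a density.

b) There are positive numbers $\zeta_n\to\infty$ such that, for every $\alpha\in\,]0,1[$ and all large $n$, some $z^n$ with $z_s^n\ge\zeta_n$ satisfies

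$$\alpha-2d_{s,n}\le F^0(z^n)=F^0(z^n+h_n\mathbf 1)<\alpha.$$

**Proof:** a) The first claim holds because $q_i(v)-v$ is nondecreasing. Let $b=2$. For each $i$, the jump points of $q_i$ lie in a relatively closed null subset of $]0,1[$. For $i\le2$ this follows from the choice of $K$, and for $i>2$ the jump points accumulate only at 1. On each complementary interval $q_i$ is a translation. So $q_i(\eta_i)$ is uniformly distributed on an open set of measure 1.

b) By (4.1), $h_n|T_{s,n}|\ge1$ for all $n$. Hence $q_s(v)\to\infty$ as $v\to1$, and

$$\zeta_n:=q_s(\exp(-2d_{s-1,n}))\to\infty.$$

We drop the index $n$ from the mesh sizes and put $t:=-\log\alpha+3d_s$. For large $n$ we have $d_b\le t<n$. By (4.2) there are $t_i\in T_{i,n}$, $i\le b$, with

$$r_b:=t-t_1-\dots-t_b\in[d_b,2d_b[\,.$$

For $j=b+1,\dots,s$, choose $t_j\in d_j\mathbb Z$ such that $r_j:=r_{j-1}-t_j\in[d_j,2d_j[$. Since $2d_j\le r_{j-1}<2d_{j-1}$, we have $t_j\in T_{j,n}$. At the end,

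$$-\log\alpha+d_s<t_1+\dots+t_s\le-\log\alpha+2d_s.$$

Put $z_i^n:=q_i(e^{-t_i})$, so that $z^n_s\ge\zeta_n$. By (4.3), the $i$-th marginal distribution function equals $e^{-t_i}$ on $[z_i^n,z_i^n+h_n]$. Thus $F^0=\exp(-\sum t_i)$ on the whole cube. □

Next we change the last coordinate. This removes all local degeneracy and hardly affects the cubes of Lemma 4.1, since these move off to infinity.

**4.2 Lemma:** Let $w:[0,\infty[\,\to\,]0,1]$ be nonincreasing. There is a probability measure $\mu$ on $[0,\infty[^s$, with the same first $s-1$ marginals as $\mu^0$, such that

$$0\le F^0(z)-F_\mu(z)\le w(z_s)\qquad(z_s\ge0)\tag{4.4}$$

and the following hold:

(i) $F_\mu$ is Lipschitzian, and it is $C^\infty$ if $b=2$.

(ii) For each $R>0$ there is $\gamma_R>0$ with

$$F_\mu(z+\varepsilon\mathbf 1)\ge(1+\gamma_R\varepsilon)F_\mu(z)\qquad(\|z\|\le R,\ 0\le\varepsilon\le1).$$

**Proof:** If $H$ and $\Gamma$ are distribution functions on $\mathbb R^s$ and $\mathbb R$, then $H(z)\Gamma(z_s)$ is again a distribution function. It arises when the last coordinate is replaced by its maximum with an independent variable of law $\Gamma$.

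Fix a $C^\infty$ distribution function $\chi$ on $\mathbb R$ whose derivative is positive exactly on $]-2,0[$. Put $c_j:=2^{-j-1}w(j)$ for $j\ge1$, and choose $c_j>0$ for $j\le0$ so that $\sum_{j\in\mathbb Z}c_j=1$. Then

$$\Psi(t):=\sum_{j\in\mathbb Z}c_j\chi(t-j)$$

is a $C^\infty$ distribution function with a bounded, positive derivative. For $t\ge0$ it satisfies $1-\Psi(t)\le\sum_{j>t}c_j\le w(t)/2$.

If $b=1$, let $\tilde F:=F^0$. If $b=2$, we use Lemma 4.1 a) and a partition of unity to write the density of $\mu^0$ as $\sum_k\phi_k$, with nonnegative $\phi_k\in C_c^\infty(\mathbb R^s)$. Let $H_k(z):=\int_{y\le z}\phi_k(y)\,dy$. Choose $k_1<k_2<\dots$ with $\sum_{k\ge k_j}\int\phi_k\le w(j)/2$, and put

$$\sigma_k:=|\{j\mid k_j\le k\}|,\qquad\tilde F(z):=\sum_kH_k(z)\,\chi(z_s-\sigma_k).$$

This is a distribution function. Since $\sigma_k\to\infty$, the sum is locally finite, so $\tilde F\in C^\infty$. For $z_s\ge0$,

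$$0\le F^0(z)-\tilde F(z)\le\sum_{\sigma_k>z_s}\int\phi_k\le w(z_s)/2.$$

Moreover $\tilde F$ is Lipschitzian, because for $z\le z'$

$$0\le\tilde F(z')-\tilde F(z)\le F^0(z')-F^0(z)+\|\chi'\|_\infty(z_s'-z_s).$$

In both cases define $F_\mu(z):=\tilde F(z)\Psi(z_s)$. Then (4.4) and (i) hold. Property (ii) follows from

$$F_\mu(z+\varepsilon\mathbf 1)-F_\mu(z)\ge\tilde F(z)\big(\Psi(z_s+\varepsilon)-\Psi(z_s)\big)\ge\varepsilon F_\mu(z)\min_{[-R,R+1]}\Psi'.\qquad\square$$

**4.3 Theorem:** Let $b\in\{1,2\}$ and $s>b$. Let $\psi:\,]0,\infty[\,\to\,]0,\infty[$ be nondecreasing, and assume that, as $\delta\to0$, either

(A) $\psi(\delta)=o(\delta^{1/\kappa})$, or

(B) $\psi(\delta)\to0$.

Then there is a probability measure $\mu$ with properties (i) and (ii) of Lemma 4.2 and the following further property. For every $\alpha\in\,]0,1[$ there are probability measures $\nu_n=g_n\mu$, with $g_n\in C^\infty$ and $\|g_n-1\|_\infty\to0$, such that

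$$\frac{D(C_\alpha(\mu),C_\alpha(\nu_n))}{\psi(\rho(\mu,\nu_n))}\ \ge\ \frac{D(C_\alpha(\mu),C_\alpha(\nu_n))}{\psi(\|g_n-1\|_\infty)}\ \longrightarrow\ \infty.\tag{4.5}$$

Under (A), $\mu$ can be chosen to satisfy (1.3). Under (B), it can be chosen so that its first $s-1$ marginals have bounded support.

**Proof:** We choose the parameters so that (4.1) holds and

$$\psi(\delta_n)\le h_n/n,\qquad\text{where }\delta_n:=n\,d_{s,n}.\tag{4.6}$$

Note that $\delta_n\le n2^{-n}\to0$.

Under (A), put $d_{j,n}:=N_n^{-\kappa_j}$. By (1.4),

$$d_{j-1,n}/d_{j,n}=N_n^{1+\kappa_{j-1}/p_j}.$$

For fixed $n$ we have $\psi(nN^{-\kappa})=o(1/N)$ as $N\to\infty$. So (4.1) and (4.6) hold once $N_n$ is large enough.

We check the moments of $\mu^0$. Its first $b$ coordinates are bounded. For $j>b$, write $q_j(\eta_j)=\eta_j+\sum_nY_n$ according to (4.3). Then

$$0\le Y_n\le h_n|T_{j,n}|\le2^{1-n}N_n^{\kappa_{j-1}/p_j},\qquad P(Y_n\ne0)\le2d_{j-1,n}=2N_n^{-\kappa_{j-1}}.$$

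Hence $E[Y_n^{p_j}]\le2\cdot2^{(1-n)p_j}$. Minkowski's inequality, or the subadditivity of $t^{p_j}$ if $p_j<1$, shows that $\mu^0$ satisfies (1.3).

Under (B), put $N_n:=2^n$ and $d_{j,n}:=d_{j-1,n}/2$ for $b<j<s$. Take $d_{s,n}$ so small that (4.1) and (4.6) hold. Here $|T_{j,n}|=4$ for $b<j<s$, so $q_1,\dots,q_{s-1}$ are bounded.

In both cases we apply Lemma 4.2 with

$$w(t):=\min\big(\{e^{-t}\}\cup\{d_{s,n}\mid\zeta_n\le t\}\big),$$

which is positive because $\zeta_n\to\infty$. By (4.4), $\mu\{y_s>t\}\le\mu^0\{y_s>t\}+e^{-t}$ for $t\ge0$. So $\mu$ inherits (1.3) under (A).

Fix $\alpha$. For large $n$, Lemma 4.1 b) and (4.4) give

$$\alpha-3d_{s,n}\le F_\mu(z^n)\le F_\mu(z^n+h_n\mathbf 1)<\alpha.\tag{4.7}$$

The boundary of the orthant $]-\infty,z^n]$ is a $\mu$-null set. So there is a smooth function $0\le u_n\le1$ that vanishes outside this orthant and has $\int u_n\,d\mu\ge\alpha/2$. Put

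$$\varepsilon_n:=\frac{3d_{s,n}}{1-\alpha},\qquad g_n:=1-\varepsilon_n+\varepsilon_n\frac{u_n}{\int u_n\,d\mu}.$$

For large $n$, $\nu_n:=g_n\mu$ is a probability measure with

$$\rho(\mu,\nu_n)\le\|g_n-1\|_\infty\le2\varepsilon_n/\alpha=o(\delta_n).\tag{4.8}$$

Moreover, $F_{\nu_n}(z^n)=F_\mu(z^n)+\varepsilon_n(1-F_\mu(z^n))\ge\alpha$. By Lemma 2.1 b), (4.7) and (4.6),

$$D(C_\alpha(\mu),C_\alpha(\nu_n))\ge h_n/\|A\|\ge n\,\psi(\delta_n)/\|A\|.\tag{4.9}$$

Now (4.5) follows from (4.8) and (4.9). □

**4.4 Remark:** By (i) and (ii), these measures satisfy all hypotheses of [9, Theorem 4.6] at every level, except that $\gamma$ in (1.2) depends on a bound for $\|z\|$. The proof of Lemma 2.1 a) shows that, within any fixed bounded set, the points of either feasible set have distance $O(\lambda(\mu,\nu))$ from the other feasible set.

Thus the uniformity of $\gamma$ in [9] is essential. If only its local form is kept, the best exponent under (1.3) at almost every level is $1/\kappa$, the same as if (1.2) is omitted altogether. By case (B), one coordinate without a moment condition is enough to defeat any prescribed modulus. By (4.5), nothing is gained by passing from $\rho$ to the bounded Lipschitz metric or to total variation.

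**4.5 Remark:** The $b$ largest moment orders do not enter (1.4), and in our examples the corresponding coordinates are bounded. Each of the other orders affects the exponent strictly. For a fixed common order $p$, the exponent $1/\kappa$ decays exponentially with the number of rows.

## 5. Convergence rates for empirical measures

Let $\mu_k$ be the empirical measure of $k$ independent observations with law $\mu$. By an estimator we mean a measurable map from samples to nonempty closed subsets of $\mathbb R^m$.

**5.1 Corollary:**

a) Under the assumptions of Theorem 3.2, for almost every $\alpha$,

$$k^{1/(2\kappa)}\,D(C_\alpha(\mu),C_\alpha(\mu_k))\to0\quad\text{in probability}.$$

b) Let $\psi$, $\mu$ and $\nu_n$ be as in the proof of Theorem 4.3. There are sample sizes $k_n\to\infty$ and numbers $r_n$ with $r_n/\psi(k_n^{-1/2})\to\infty$ such that, for every $\alpha\in\,]0,1[$,

$$\liminf_nP\big(D(C_\alpha(\mu),C_\alpha(\mu_{k_n}))\ge r_n\big)\ge\tfrac12.$$

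Furthermore, all estimators $\hat C_n$ based on $k_n$ observations satisfy

$$\liminf_n\ \max_{\nu\in\{\mu,\nu_n\}}\nu^{\otimes k_n}\big(D(\hat C_n,C_\alpha(\nu))\ge r_n\big)\ge\tfrac12.$$

**Proof:** a) The variables $\sqrt k\,\|F_{\mu_k}-F_\mu\|_\infty$ are bounded in probability [5]. Since $\lambda(\mu,\mu_k)\le\|F_{\mu_k}-F_\mu\|_\infty$, Theorem 3.2 applies.

b) Put $k_n:=\lceil\delta_n^{-2}\rceil$ and $r_n:=h_n/(2\|A\|)$. Then $r_n/\psi(k_n^{-1/2})\to\infty$ by (4.6).

By (4.7), $k_nF_{\mu_{k_n}}(z^n)$ is binomial with success probability $\alpha-o(k_n^{-1/2})$. The central limit theorem gives $P(F_{\mu_{k_n}}(z^n)\ge\alpha)\to\frac12$. The first claim now follows from Lemma 2.1 b).

For the second claim we use Le Cam's two-point argument (see [13, Ch. 2]). By (4.8), the $\chi^2$-divergence of $\nu_n^{\otimes k_n}$ from $\mu^{\otimes k_n}$ is at most

$$(1+\|g_n-1\|_\infty^2)^{k_n}-1\to0.$$

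So the total variation distance of the two product measures tends to zero. By (4.9), the events $\{D(\hat C_n,C_\alpha(\mu))<r_n\}$ and $\{D(\hat C_n,C_\alpha(\nu_n))<r_n\}$ are disjoint. Hence the two error probabilities add up to at least $1-o(1)$. □

For three rows and finite first moments, for example, the best power of $k$ that is valid for every distribution at almost every level is $k^{-1/14}$. For continuous densities it is $k^{-1/10}$, and infinite differentiability brings no further improvement. The hypotheses of [9, Theorem 4.6], in their Lévy form [9, Remark 4.8], give $k^{-1/2}$.

## References:

[1] E. Di Bernardino and T. Laloë, Estimating level sets of a distribution function using a plug-in method: a multidimensional extension, arXiv:1202.2035 (2012).

[2] E.L. Grinberg, On the smoothness hypothesis in Sard's theorem, Amer. Math. Monthly 92 (1985), 733–734.

[3] R. Henrion and W. Römisch, Metric regularity and quantitative stability in stochastic programs with probabilistic constraints, Math. Programming 84 (1999), 55–88.

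[4] R. Henrion and W. Römisch, Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints, Math. Programming 100 (2004), 589–611.

[5] J. Kiefer, On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm, Pacific J. Math. 11 (1961), 649–660.

[6] K. Kurdyka, P. Orro and S. Simon, Semialgebraic Sard theorem for generalized critical values, J. Differential Geom. 56 (2000), 67–92.

[7] W. Römisch and R. Schultz, Distribution sensitivity in stochastic programming, Math. Programming 50 (1991), 197–226.

[8] W. Römisch and R. Schultz, Stability analysis for stochastic programs, Ann. Oper. Res. 30 (1991), 241–266.

[9] W. Römisch and A. Wakolbinger, Obtaining convergence rates for approximations in stochastic programming, in: Parametric Optimization and Related Topics, Akademie-Verlag, Berlin 1987, 327–343.

[10] G. Salinetti, Approximations for chance-constrained programming problems, Stochastics 10 (1983), 157–179.

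[11] A. Sard, The measure of the critical values of differentiable maps, Bull. Amer. Math. Soc. 48 (1942), 883–890.

[12] L. Tian and J.O. Royset, Approximating Rockafellians mitigate distributional perturbations: discontinuous integrands and chance-constrained applications, arXiv:2507.15801 (2025).

[13] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York 2009.

[14] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983), 495–515.
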